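\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{When the Noise Determines the Sample:\\ Strong Solutions of Free Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free diffusion model generates a spectrum by solving a stochastic differential equation whose drift is a free score. That score is often not Lipschitz. Whenever the reverse flow opens a spectral gap, its Lipschitz constant is not even integrable in time, and it has been unclear whether the equation defines a map from noise to samples. We prove that it does. For every compactly supported data law satisfying a mild thickness condition, including all empirical spectra, the reverse-time free SDE has a unique strong solution, which passes through every gap opening and ends at the data law. The matrix sampler consequently converges, with no relation required between matrix size, step size and score error. We also prove that free noise regularizes. For an equilibrium supported on finitely many intervals with square-root edges, the designed diffusion has a unique strong solution from equilibrium, however small the H\"older exponent of its drift. A geometric hypothesis is necessary here. Over all spectral laws, the exact threshold is Osgood's condition, and for every modulus that violates it we construct a target with that modulus for which no positive continuous volatility gives a strong stationary realization.
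\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model is a rule for turning noise into a sample. In a diffusion model the rule is the solution map of a reverse-time SDE. For vectors this map exists for a simple reason: Gaussian corruption makes the score smooth at every positive noise level.

\citet{Das2025} develops the corresponding model for spectra of large Hermitian matrices. The noise is a free Brownian motion and the score is Voiculescu's conjugate variable, a Hilbert transform. Two equations carry the construction: the reverse-time SDE of \citet{Dabrowski2014}, and a Langevin equation whose drift is designed to preserve a prescribed law. That paper proves stationarity at the level of spectral laws. It leaves open the well-posedness of the designed SDE, which it calls Level~III, and it supports reverse-time generation numerically.

The difficulty predates the application. \citet{Dabrowski2014} points out that the reversed process is in general not known to be adapted to its own Brownian motion. He also notes that the general solutions of the Langevin equation are only weak, and that strong solutions under weak regularity appeared out of reach. We take up both questions for one self-adjoint variable. Do the initial state and the noise determine the sample?

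\textbf{They do, if the spectrum is thick enough.} Free noise mixes eigenvectors near $x$, at scale $r$, at a rate of order $\mu([x-r,x+r])/r^2$. Uniqueness depends on how this mixing compares with the stretching produced by the drift. Mixing is faster for rough densities with regular edges. The two are of the same order at a gap opening, where uniqueness comes down to a comparison of exponents. Along a suitable sequence of small spectral components, uniqueness fails.

\paragraph{Scope.} The results concern the operator-valued solution, and hence eigenvectors as well as eigenvalues. Once existence and uniqueness of the spectral law are settled (Lemma~\ref{lem:spectral}), the eigenvectors are the whole problem.

\paragraph{Contributions.} There are three main results.

\emph{1. Strong reversal (the central result).} The reverse-time free SDE is strongly well posed up to and including the data endpoint, for every data law satisfying \eqref{eq:thick} (Theorem~\ref{thm:reverse}). Any number of gaps is allowed. The data operator can therefore be reconstructed from its noisiest observation and the reversed Brownian motion (Corollary~\ref{cor:innov}).

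\emph{2. Regularization by free noise.} For finitely many intervals with square-root edges, the designed diffusion started at equilibrium is strongly well posed for every positive H\"older exponent (Theorem~\ref{thm:rough}). No convexity is assumed.

\emph{3. The exact threshold without geometry.} A modulus of continuity for the drift guarantees strong solutions from all initial laws if and only if it satisfies Osgood's condition. The counterexamples are designed equilibria, and state-dependent volatility cannot repair them (Theorem~\ref{thm:osgood}).

The consequence for matrix samplers is in \S\ref{sec:sampling}. Full proofs are in the appendix.

\section{Background}\label{sec:background}

Let $(\A,\tau)$ be a tracial $W^*$-probability space with a filtration $(\A_t)$. A free Brownian motion $S$ is an adapted process with $S_0=0$ such that $S_t-S_s$ is free from $\A_s$ and has the semicircular law $\gamma_{t-s}$ of variance $t-s$. We write $G_\mu(z)=\int(z-x)^{-1}\dd\mu(x)$ and $H\mu(x)=\mathrm{p.v.}\int(x-y)^{-1}\dd\mu(y)$. The first and second divided differences of $\varphi$ are $\varphi^{[1]}$ and $\varphi^{[2]}$. The uniform distance between distribution functions is $\dK$.

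\paragraph{Solutions.} A \emph{solution} of
\begin{equation}\label{eq:sde}
 \dd X_t=b(t,X_t)\,\dd t+f(X_t)\,\dd S_t\,f(X_t)
\end{equation}
is a norm-continuous, adapted, self-adjoint process satisfying the integral form of the equation \citep{BianeSpeicher1998}. We take $f\equiv1$ unless stated otherwise. A solution is \emph{strong} if $X_t\in W^*(X_0,S_r:r\le t)$ for all $t$. \emph{Pathwise uniqueness} holds from $\mu$ if, on every filtered space, two solutions with the same $S$ and the same $X_0$ of law $\mu$ coincide. The equation is \emph{strongly well posed} from $\mu$ if, in addition, each $X_0\in\A_0$ of law $\mu$ starts a strong solution.

\paragraph{The two equations.} Given a compactly supported data law $\nu_0$, set $\nu_v=\nu_0\boxplus\gamma_v$. The reverse-time SDE from noise level $V$ is
\begin{equation}\label{eq:reverse}
 \dd X_t=-2H\nu_{V-t}(X_t)\,\dd t+\dd S_t,\qquad 0\le t\le V .
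\end{equation}
Its drift is bounded by $2(V-t)^{-1/2}$, which is integrable. The Ornstein--Uhlenbeck version in \citet{Das2025}, with signal level $\alpha$, reduces to \eqref{eq:reverse} on dividing by $\sqrt\alpha$ and using $v=(1-\alpha)/\alpha$ as the clock. For a target $\mu_*$, the designed diffusion with unit volatility is
\begin{equation}\label{eq:design}
 \dd X_t=-H\mu_*(X_t)\,\dd t+\dd S_t .
\end{equation}

\paragraph{Two general tools.} When $f\equiv1$, the laws $\mu_t$ of a solution satisfy
\begin{equation}\label{eq:fp}
 \partial_tG_{\mu_t}=-\partial_z\big(\tfrac12G_{\mu_t}^2+G_{b\mu_t}\big).
\end{equation}
The first lemma below is a form of the comparison principle of \citet{BDLL2022} and \citet{BLL2024}. The second adapts the arguments of \citet{YamadaWatanabe1971} and \citet{GyongyKrylov1996}. Both are proved in Appendix~\ref{app:tools}. In both, $b$ is bounded and continuous on $[0,T]\times\R$.

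\begin{lemma}\label{lem:spectral}
Let $(\mu_t)$ and $(\mu'_t)$ be weakly continuous solutions of \eqref{eq:fp} supported in a fixed compact set. If the $\mu_t$ have uniformly bounded densities, then $\dK(\mu'_t,\mu_t)\le\dK(\mu'_0,\mu_0)$.
\end{lemma}

\begin{lemma}\label{lem:yw}
For every compactly supported $\mu$, a solution with initial law $\mu$ exists on some filtered space. Pathwise uniqueness from $\mu$ implies strong well-posedness from $\mu$.
\end{lemma}

\paragraph{The overlap measure.} Let $X,Y$ be two solutions with the same noise. Left multiplication by $X_t$ and right multiplication by $Y_t$ commute on $L^2(\tau)$. Hence there is a probability measure $\pi_t$ on $\R^2$ with
\[
 \int\varphi(x)\psi(y)\,\dd\pi_t=\tau\big(\varphi(X_t)\psi(Y_t)\big).
\]
For matrices it records the squared overlaps between the two eigenbases. We abbreviate $\Delta\varphi=\varphi(x)-\varphi(y)$, so that $\norm{\varphi(X_t)-\varphi(Y_t)}_2^2=\int\abs{\Delta\varphi}^2\dd\pi_t$.

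\section{Why the standard arguments fail}\label{sec:fail}

\paragraph{Gronwall's inequality stops at the first gap.} Take $\nu_0=\frac12(\delta_{-1}+\delta_1)$ and $V>1$. The support of $\nu_v$ splits as $v$ decreases through $1$. A time $\theta$ later the gap has width of order $\theta^{3/2}$, and the divided difference of the drift across it is asymptotic to $3/\theta$ (Appendix~\ref{app:reverse}). This rate is expansive and not integrable. It involves only values of the drift on the spectrum, so redefining the score inside the gap does not help.

\paragraph{The free generator is not elliptic.} The method of \citet{Zvonkin1974} and \citet{Veretennikov1980} removes a rough drift by inverting a Laplacian. For $f\equiv1$ the free generator is
\[
 \varphi\longmapsto(b+H\mu)\varphi'+\mathrm{p.v.}\!\int\frac{\varphi(x')-\varphi(\cdot)}{(x'-\cdot)^2}\,\dd\mu(x').
\]
It has order one, like the drift term, and it degenerates wherever the density vanishes. Theorem~\ref{thm:osgood} shows that this degeneracy can destroy uniqueness.

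\section{Strong solutions}\label{sec:main}

\subsection{The reverse-time equation}

We assume that
\begin{equation}\label{eq:thick}
 \Theta(u):=\int\frac{\dd\nu_0(y)}{(u-y)^2}=\infty\qquad\text{for every }u\in\supp\nu_0 .
\end{equation}
For an arbitrary law this holds at $\nu_0$-almost every $u$. It holds everywhere on the support if $\nu_0([u-r,u+r])\ge cr^2$ there for small $r$. Thus it covers all finitely supported laws, all Marchenko--Pastur laws and the Cantor measure.

\begin{theorem}[Strong reversal]\label{thm:reverse}
Let $\nu_0$ be compactly supported and satisfy \eqref{eq:thick}, and let $V>0$. Then \eqref{eq:reverse} is strongly well posed from $\nu_V$ on $[0,V]$. The solution has law $\nu_{V-t}$ at time $t$. In particular $X_V$ has law $\nu_0$.
\end{theorem}

\begin{proof}[Proof sketch]
For two solutions put $F=\frac12\norm{X-Y}_2^2$. The drift is a martingale along each of them, which gives the exact identity
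\[
 \boxed{\;F''(t)=\norm{b(t,X_t)-b(t,Y_t)}_2^2\;}
\]
away from gap openings. After an opening, the rate $3/\theta$ lets $F'$ grow no faster than $\theta^{3+o(1)}$. But the region of strong stretching has mass $O(\theta^2)$, and this forces $F'=O(\theta^4)$ if the solutions agreed at the opening. Since $3<4$, $F'$ vanishes. See Appendix~\ref{app:reverse}.
\end{proof}

Let $A$ have law $\nu_0$ and be free from a free Brownian motion $B$, and put $X_t=A+B_{V-t}$. By \citet[Propositions 18 and 19]{Dabrowski2014}, $X$ solves \eqref{eq:reverse} for a free Brownian motion $S$ in the reversed filtration. Theorem~\ref{thm:reverse} says that this solution is strong, and $S$ is a function of $X$ by \eqref{eq:reverse}. We obtain the following.

\begin{corollary}[Free innovations]\label{cor:innov}
Under \eqref{eq:thick}, $W^*(X_r:r\le t)=W^*(X_0,S_r:r\le t)$ for every $t\le V$. In particular $A\in W^*(X_0,S_r:r\le V)$.
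\end{corollary}

\subsection{Rough equilibria}

\begin{theorem}[Regularization by free noise]\label{thm:rough}
Let $\mu_*$ be supported on finitely many disjoint compact intervals. Suppose that on each of them, $[p,q]$, it has density $h(x)\sqrt{(x-p)(q-x)}$, where $h$ is strictly positive and H\"older continuous of some exponent $\alpha>0$. Then \eqref{eq:design} is strongly well posed from $\mu_*$, and $X_t$ has law $\mu_*$ for all $t\ge0$.
\end{theorem}

Inside the support the drift has the same local H\"older regularity as $h$. It may be nowhere differentiable, with exponent as close to zero as we wish. Without noise, drifts of this regularity do not give uniqueness in general.

\begin{proof}[Proof sketch]
We compare the resolvents of two solutions at a point $z$. Let $M(z)=\int\abs{z-x}^{-2}\dd\mu_*(x)$, which measures the local mixing rate. Along characteristics the discrepancy grows at logarithmic rate at most $2M$, while $M$ itself grows at rate $M$. The roughness of the drift contributes only $O(M^{1-\alpha})$. Dividing the discrepancy by $(1+M)^{2+\alpha/2}$ then gives a maximum principle. See Appendix~\ref{app:rough}.
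\end{proof}

\subsection{An obstruction: geometry cannot be dropped}

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $\omega(0)=0$.

\begin{theorem}[Osgood threshold]\label{thm:osgood}\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\int_0^1\dd r/\omega(r)=\infty$. For every bounded drift with modulus $C\omega$, the equation $\dd X=b(X)\dd t+\dd S$ is strongly well posed from every compactly supported law.
\item[(b)] Suppose $\int_0^1\dd r/\omega(r)<\infty$. There is a compactly supported law $\mu_*$, whose density and Hilbert transform have modulus $C\omega$ on $\R$, with the following property. For no $T>0$, no continuous $b$ and no continuous $f>0$ does \eqref{eq:sde} have a strong solution on $[0,T]$ with constant law $\mu_*$. In particular, \eqref{eq:design} has solutions from $\mu_*$, all of constant law, but none is strong and pathwise uniqueness fails.
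\end{enumerate}
\end{theorem}

Part (a) is the usual Osgood argument. In part (b), the choice $\omega(r)=r\log^2(1/r)$ near zero gives a density that is H\"older of every exponent below one. It satisfies the hypotheses of the equilibrium design theorem of \citet{Das2025}, so Level~III, read pathwise, fails in that generality.

\begin{proof}[Proof sketch of (b)]
Place four small spectral components at each of a sequence of scales tending to zero. Disagreement between the spectral projections of two solutions grows exponentially within a scale and seeds the next larger scale. The passage times are summable when the Osgood integral converges. Arbitrarily small perturbations therefore reach a fixed size in a fixed time, which no strong solution permits. See Appendix~\ref{app:osgood}.
\end{proof}

\section{Sampling}\label{sec:sampling}

Let $b$ and $(\mu_t)_{t\le T}$ be the drift and marginals in Theorem~\ref{thm:reverse}, with $T<V$, or in Theorem~\ref{thm:rough}. Let $W^N$ be an $N\times N$ Hermitian Brownian motion with $\mathbb E\,N^{-1}\mathrm{Tr}(W^N_t)^2=t$. A \emph{sampler} is a sequence of Euler schemes
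\[
 X^N_t=X^N_0+\int_0^tb_N\big(\lfloor s\rfloor_N,X^N_{\lfloor s\rfloor_N}\big)\dd s+W^N_t .
\]
Here $\lfloor s\rfloor_N$ rounds down to a grid whose mesh tends to zero, and $b_N\to b$ uniformly. The initial matrices are independent of the noise. Almost surely they are bounded in norm and their empirical spectral laws $\mu^N_0$ converge to a law $\mu'$. The norm $\norm\cdot_2$ uses the normalized trace.

\begin{corollary}\label{cor:sampler}
Almost surely, the following hold for every $t\le T$.
\begin{enumerate}
\item[(i)] The empirical spectral law of $X^N_t$ satisfies $\limsup_N\dK(\mu^N_t,\mu_t)\le\dK(\mu',\mu_0)$.
\item[(ii)] Suppose $\mu'=\mu_0$. Let $Y^N$ be another sampler with the same noise, with $(X_0^N,Y_0^N)$ independent of $W^N$ and $\norm{X^N_0-Y^N_0}_2\to0$. Then $\norm{X^N_t-Y^N_t}_2\to0$.
\end{enumerate}
\end{corollary}

The two samplers in (ii) may use different grids and separately trained scores. With a common random seed they still return asymptotically the same matrix. Part (i) covers the usual GUE initialization: if $\supp\nu_0\subset[-R,R]$, monotonicity of spectra gives $\dK(\gamma_V,\nu_V)\le R/(\pi\sqrt V)$. The proof is in Appendix~\ref{app:sampler}.

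\section{Related work}\label{sec:related}

\textbf{Free SDEs.} Strong solutions for locally operator Lipschitz coefficients are constructed by \citet{BianeSpeicher2001} and \citet{Kargin2011}. \citet{WeiYin2026} obtain global solutions under local $L^2$-Lipschitz and Lyapunov conditions. These theories do not cover the singular drifts of Theorems~\ref{thm:reverse} and~\ref{thm:rough}. The martingale property of conjugate variables is due to \citet{Voiculescu1998} and is central to \citet{Dabrowski2014}. Our analysis of $\nu_v$ rests on \citet{Biane1997}.

\textbf{Eigenvector overlaps.} Evolution equations for overlaps under matrix Brownian motion appear in \citet{AllezBouchaud2013}. \citet{CEHK2024} follow a product of two resolvents along characteristics to compare $W+D_1$ with $W+D_2$. We borrow that device in Appendix~\ref{app:rough}. The new issue is that the difference of our two operators is generated by a rough function of the operators themselves.

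\textbf{Classical analogues.} Corollary~\ref{cor:innov} is a free counterpart of the innovations theorem of filtering \citep{AllingerMitter1981}. Classical additive equations without strong solutions include the path-dependent example of \citet{Tsirelson1975} and the drifts of negative regularity of \citet{HessChildsRowan2026}. The picture of errors climbing infinitely many scales in finite time goes back to \citet{Lorenz1969}.

\section{Limitations}\label{sec:limitations}

We do not know whether \eqref{eq:thick} can be removed. It excludes, for example, a data density that vanishes quadratically at a point. Theorem~\ref{thm:rough} starts at equilibrium and says nothing about relaxation from other laws. Corollary~\ref{cor:sampler} gives no rate, assumes uniform convergence of the scores, and stops the reverse sampler at an arbitrary positive noise level. Several noncommuting variables are not treated.

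\section{Conclusion}

For thick spectra, the reverse-time free SDE defines a map from noise to data, even though its drift becomes singular at each gap opening. Free noise also restores uniqueness for very rough equilibrium drifts when the support has finitely many regular components. For unrestricted spectra the threshold is the same as for an ordinary differential equation. Well-posedness of a free diffusion model therefore depends on the geometry of the spectrum as well as on the smoothness of the score.

\appendix
\section*{Appendix}

Appendix~\ref{app:tools} contains the common tools. Appendices~\ref{app:reverse}, \ref{app:rough} and~\ref{app:osgood} prove the three theorems and are independent of one another. Appendix~\ref{app:sampler} treats matrices. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed laws and coefficients.

\section{The overlap identity and the two general tools}\label{app:tools}

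Let $X,Y$ solve \eqref{eq:sde} with continuous coefficients, the same noise and the same marginals $\mu_t$. Put
\[
 L\varphi(x)=b(t,x)\varphi'(x)+f(x)^2\int\varphi^{[2]}(x,x,x')f(x')^2\,\dd\mu_t(x').
\]
For smooth functions $\varphi,\psi$ of time and space,
\begin{multline}\label{eq:overlap}
 \frac{\dd}{\dd t}\int\varphi(x)\psi(y)\,\dd\pi_t
 =\int\big[(\partial_t+L)\varphi(x)\,\psi(y)+\varphi(x)\,(\partial_t+L)\psi(y)\big]\dd\pi_t\\
 +\iint\varphi^{[1]}(x,x')\psi^{[1]}(y,y')f(x)f(x')f(y)f(y')\,\dd\pi_t(x,y)\,\dd\pi_t(x',y').
\end{multline}
For polynomials this is the product rule of \citet{BianeSpeicher1998}. Indeed, $\dd S\,a\,\dd S=\tau(a)\dd t$, stochastic integrals have trace zero, and the cross variation is evaluated by $\tau(a_1\dd S\,a_2a_3\,\dd S\,a_4)=\tau(a_1a_4)\tau(a_2a_3)\dd t$. The general case follows by $C^2$ approximation on compact sets. Only the values of $\varphi,\psi$ near the spectrum matter. The same computation for a single solution gives \eqref{eq:fp}.

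We also use the following fact. Suppose $\mu$ is compactly supported and $G_\mu$ extends continuously to $\R$, with boundary values $H\mu-i\pi\rho$. Stieltjes inversion applied to $G_\mu^2$ gives
\begin{equation}\label{eq:square}
 G_\mu^2=G_{2(H\mu)\mu}.
\end{equation}
For such a law $\mu_*$, the constant path thus solves \eqref{eq:fp} with $b=-H\mu_*$. Since $\partial_vG_{\nu_v}=-\frac12\partial_zG_{\nu_v}^2$, the path $\nu_{V-t}$ solves \eqref{eq:fp} with the drift of \eqref{eq:reverse}.

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
After changing $b$ outside a compact set, we may assume that it has a spatial modulus of continuity $\omega_b$, uniformly in time. A superscript $\varepsilon$ denotes convolution with the Poisson kernel $P_\varepsilon$. Take the imaginary part of \eqref{eq:fp} at $x+i\varepsilon$ and integrate in $x$. The distribution function of $\mu_t^\varepsilon$ then has time derivative $-\mu_t^\varepsilon H\mu_t^\varepsilon-(b\mu_t)^\varepsilon$, and likewise for $\mu'_t$.

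Let $w(t,\cdot)$ be the distribution function of $(\mu'_t-\mu_t)^\varepsilon$. It tends to zero at infinity, uniformly in $t$. At a positive spatial maximum $x$, the two smoothed densities agree, so both are at most the bound $C_0$ on the density of $\mu_t$. Moreover
\[
 H(\mu'_t-\mu_t)^\varepsilon(x)=\int\frac{w(t,x)-w(t,y)}{(x-y)^2}\,\dd y\ge0 .
\]
Hence, at that point and for every $r>0$,
\[
 \partial_tw\le\Big|\int P_\varepsilon(x-y)\big(b(t,y)-b(t,x)\big)\,\dd(\mu'_t-\mu_t)(y)\Big|
 \le2C_0\,\omega_b(r)+\frac{4\norm b_\infty\varepsilon}{\pi r^2}.
\]
With $r=\varepsilon^{1/3}$, the maximum principle gives $w\le\dK(\mu'_0,\mu_0)+o(1)$ as $\varepsilon\to0$. The same argument applies to $-w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yw}]
Choose uniformly bounded $b_n\in C_c^\infty(\R^2)$ converging to $b$ locally uniformly on $[0,T]\times\R$. Each $b_n$ is operator Lipschitz, so Picard iteration gives a strong solution $X^n$ from a given $X_0$. The paths $X^n-S$ are Lipschitz in norm, uniformly in $n$.

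Take a tracial ultrapower of $\A$, filtered by the ultrapowers of the $\A_t$. Freeness passes to ultrapowers, so $S$ remains a free Brownian motion. For any sequence $n_j\to\infty$, the class of $(X^{n_j}_t)_j$ solves the equation with drift $b$. This holds because continuous functional calculus commutes with the quotient map, and the Riemann sums of the drift converge uniformly in $j$. This proves existence.

Under pathwise uniqueness, any two sequences give the same class. Thus $(X^n_t)_n$ is Cauchy in $L^2$. Its limit belongs to $W^*(X_0,S_r:r\le t)$ and equals that class, so it is a strong solution.
\end{proof}

\section{Proof of the strong reversal theorem}\label{app:reverse}

Fix $v_0\in(0,V)$. We work with $v=V-t\in[v_0,V]$ and $b=-2H\nu_v$.

\paragraph{Step 1: subordination.} We use the following results of \citet{Biane1997}. Set $\Phi_v(\zeta)=\zeta+vG_{\nu_0}(\zeta)$ and
\[
 \mathcal D_v=\Big\{\zeta:\ \im\zeta\ge0,\ v\!\int\abs{\zeta-y}^{-2}\dd\nu_0(y)\le1\Big\}=\{u+i\eta:\eta\ge\eta_v(u)\}.
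\]
The map $\Phi_v$ is a homeomorphism from $\mathcal D_v$ onto the closed upper half-plane, and $G_{\nu_v}\circ\Phi_v=G_{\nu_0}$. In particular $\abs{G_{\nu_v}}\le v^{-1/2}$. The map $u\mapsto x=\Phi_v(u+i\eta_v(u))$ is an increasing homeomorphism of $\R$. In this coordinate the density $\rho_v$ of $\nu_v$ and the drift are
\begin{equation}\label{eq:param}
 \rho_v(x)=\frac{\eta_v(u)}{\pi v},\qquad b=\frac2v(u-x).
\end{equation}
It follows that $b^{[1]}\ge-2/v_0$.

By Fatou's lemma, the set of pairs $(v,\zeta)$ with $\zeta\in\mathcal D_v$ is closed. By \eqref{eq:thick}, no such $\zeta$ lies in $\supp\nu_0$, so $\Phi$ is analytic near this set. The inverse of $\Phi_v$ is locally bounded and has a closed graph, hence is jointly continuous in $(v,x)$. Thus $b$ is bounded and continuous. By Lemma~\ref{lem:spectral}, every solution from $\nu_V$ has marginals $\nu_{V-t}$.

\paragraph{Step 2: regular points and cusps.} Under \eqref{eq:thick}, $\Theta:\R\to(0,\infty]$ is continuous. It is strictly convex on each component of $\R\setminus\supp\nu_0$. The support of $\nu_v$ therefore corresponds to $\{v\Theta(u)\ge1\}$, and
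\[
 \mathcal S=\{(v,x):v_0\le v\le V,\ x\in\supp\nu_v\}
\]
is compact. Call a point of $\mathcal S$ a \emph{cusp} if $v\Theta(u)=1$ and $\Theta'(u)=0$. Each gap of $\supp\nu_0$ produces at most one cusp. The open set $\{\Theta>1/v_0\}$ contains $\supp\nu_0$, and hence all but finitely many gaps. So there are finitely many cusps.

Near any other point of $\mathcal S$, the restriction of $b$ to $\mathcal S$ extends analytically in $(v,x)$. If $\eta>0$, this follows from the inverse function theorem, because
\[
 \re\Phi_v'(\zeta)=1-v\re\int(\zeta-y)^{-2}\dd\nu_0(y)>1-v\int\abs{\zeta-y}^{-2}\dd\nu_0(y)=0 .
\]
Near a point with $\eta=0$, consider the equation
\begin{equation}\label{eq:eta}
 \eta^{-1}\im\Phi_v(u+i\eta)=\Phi_v'(u)-\tfrac16\Phi_v'''(u)\eta^2+\dots=0 .
\end{equation}
Its left side is analytic in $(v,u,\eta^2)$. At the base point its derivative in $\eta^2$ is $c:=v\Theta''(u)/6>0$. It thus has an analytic solution $\eta^2=q(v,u)$, and $\eta_v(u)^2=\max(q,0)$. On the support,
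\begin{equation}\label{eq:xu}
 x=\re\Phi_v(u+i\eta)=\Phi_v(u)-\tfrac12\Phi_v''(u)\,q+O(q^2)
\end{equation}
is the restriction of an analytic function of $(v,u)$. Its $u$-derivative at the base point is $(v\Theta'(u))^2/(2c)$. This is nonzero except at a cusp, which proves the claim.

\paragraph{Step 3: the second-derivative identity.} Let $X,Y$ be two solutions with the same noise and initial state. The function $F=\frac12\norm{X-Y}_2^2$ is $C^1$, with $F'=\int\Delta x\,\Delta b\,\dd\pi_t$. Consider a compact time interval without cusps. By Step 2 and a partition of unity, there is a smooth $\varphi$ equal to $b$ on the corresponding part of $\mathcal S$.

We claim that $(\partial_t+L)\varphi=0$ wherever $\rho=\rho_v>0$. Write $h=H\nu_v$. The real part of \eqref{eq:square} is $2H(h\rho)=h^2-\pi^2\rho^2$, so on this open set
\[
 \int h^{[2]}(x,x,x')\,\dd\nu_v(x')=\partial_x\big(h^2-H(h\rho)\big)=\tfrac12\partial_x(h^2+\pi^2\rho^2).
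\]
Burgers' equation gives $\partial_th=\frac12\partial_x(h^2-\pi^2\rho^2)$, and $b\,\partial_xh=-\partial_x(h^2)$. These three terms sum to zero, which proves the claim.

Now apply \eqref{eq:overlap} with this $\varphi$ and with $\psi(y)=y$ to the pairs $(X,X)$, $(X,Y)$, $(Y,X)$, $(Y,Y)$, and take the combination with signs $+,-,-,+$. The double integral equals $\iint\varphi^{[1]}\dd\nu_v\dd\nu_v$ in each case, so it cancels. Since $L\psi=b$, we obtain, away from cusp times,
\begin{equation}\label{eq:second}
 F''=\int(\Delta b)^2\,\dd\pi_t .
\end{equation}

\paragraph{Step 4: the drift near a cusp.} Let $(v_*,u_*)$ be a cusp. Put $\theta=v_*-v>0$, $a=\theta/v_*$ and $w=u-u_*$. Let $O_k$ denote a convergent power series whose monomials $w^ia^j$ all satisfy $i+2j\ge k$. Then $\Phi_v'(u)=1-v\Theta(u)=a-3cw^2+O_3$. Equations \eqref{eq:eta} and \eqref{eq:xu} give
\begin{equation}\label{eq:cusp}
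 q=3w^2-a/c+O_3,\qquad x=\Phi_v(u_*)+8cw^3-2aw+O_4 .
\end{equation}
Take two support points $x,x'$ with coordinates $w,w'$, and set $n=c(w^2+w'^2)$. Below, $o(1)$ refers to shrinking the neighborhood of the cusp. Since $q\ge0$ at both points, $a\le(\frac32+o(1))n$. Using $w^2+ww'+w'^2\ge\frac12(w^2+w'^2)$, we get
\[
 \frac{x-x'}{w-w'}\ge4n-2a-o(n)\ge(1-o(1))\,n .
\]
By \eqref{eq:param},
\begin{equation}\label{eq:three}
 b^{[1]}(x,x')\le\frac{2+o(1)}{v_*n}\le\frac{3+o(1)}\theta .
\end{equation}
For the two inner edges, where $w\sim-w'\sim\sqrt{a/(3c)}$, this bound is attained asymptotically.

Fix small neighborhoods of the cusps at level $v_*$. For small $\theta$, Step 2 and compactness show that $b^{[1]}$ is bounded on pairs of support points that do not lie in the same such neighborhood. Thus $b^{[1]}\le7/(2\theta)$ on all pairs of support points.

Moreover, by the first inequality in \eqref{eq:three}, $b^{[1]}>1/(2\theta)$ forces $\abs w,\abs{w'}\le C\sqrt\theta$ at one of the cusps. By \eqref{eq:param} and \eqref{eq:cusp}, that region has length $O(\theta^{3/2})$ and density $O(\theta^{1/2})$, and $b$ oscillates by $O(\theta^{1/2})$ on it. Therefore
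\begin{equation}\label{eq:bad}
 \int_{\{b^{[1]}>1/(2\theta)\}}(\Delta b)^2\,\dd\pi_t\le C\theta^3 .
\end{equation}

\paragraph{Step 5: uniqueness.} Suppose $X=Y$ on $[0,t_*]$, with $t_*<V-v_0$. We show that they agree slightly longer. If there is no cusp at time $t_*$, then $b$ is uniformly Lipschitz on the supports at nearby times, and Gronwall's inequality applies.

Otherwise use $\theta=t-t_*$ as the time variable. We have $F(0)=F'(0)=0$. By \eqref{eq:second}, $F''$ is nonnegative and bounded, so $0\le F\le\theta F'$ and $F'=O(\theta)$. For $-C\le p\le K$ with $K>0$, one has $p^2\le K(p+C)+C^2$. Apply this to $p=b^{[1]}$ and $K=k/\theta$, multiply by $(\Delta x)^2$ and integrate. Since $p+C\ge0$ everywhere,
\[
 F''\le\Big(\frac k\theta+C'\Big)F'+\int_{\{b^{[1]}>k/\theta\}}(\Delta b)^2\,\dd\pi_t,\qquad k\in\{\tfrac12,\tfrac72\}.
\]
For $k=\frac12$, \eqref{eq:bad} gives $(\theta^{-1/2}e^{-C'\theta}F')'\le C\theta^{5/2}$. The bracket vanishes at $\theta=0$, so $F'=O(\theta^4)$. For $k=\frac72$ the last integral is zero, so $\theta^{-7/2}e^{-C'\theta}F'$ is nonincreasing. It is nonnegative and tends to zero as $\theta\downarrow0$. Hence $F'\equiv0$ for small $\theta$.

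By continuity, pathwise uniqueness holds on $[0,V-v_0]$. Lemma~\ref{lem:yw} gives strong solutions on these intervals, and they are consistent as $v_0\downarrow0$. Since $\abs b\le2(V-t)^{-1/2}$, the solution converges in norm as $t\uparrow V$. The limit has law $\nu_0$. \qed

\section{Proof of the regularization theorem}\label{app:rough}

Write $\mu=\mu_*$, $K=\supp\mu$ and $b=-H\mu$. The density is H\"older on $\R$, so $b$ is bounded and continuous. By Lemma~\ref{lem:spectral} every solution from $\mu$ has constant law, and by Lemma~\ref{lem:yw} it suffices to prove pathwise uniqueness. We may assume $\alpha<\frac12$. Put $\kappa=\alpha/2$.

\paragraph{Step 1: local scales.} For $x\in K$ and $r>0$ set
\[
 \delta(x)=\operatorname{dist}(x,\partial K),\qquad\Lambda(x,r)=\frac{\sqrt{\delta(x)+r}}{r}.
\]
All radii below are bounded by a constant depending on $K$. We have $\mu([x-r,x+r])\asymp r^2\Lambda(x,r)$, and
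\begin{equation}\label{eq:scale}
 (r'/r)^{1/2}\le\Lambda(x,r)/\Lambda(x,r')\le r'/r\qquad(r\le r').
\end{equation}
Also $\Lambda(x,r)\asymp\Lambda(x',r)$ when $\abs{x-x'}\lesssim r$. For $x,y\in K$ and $\ell=\abs{x-y}$, we claim that
\begin{equation}\label{eq:breg}
 \abs{b(x)-b(y)}\lesssim\ell^\alpha(\delta(x)+\ell)^{1/2}\lesssim\ell\,\Lambda(x,\ell)^{1-\alpha}.
\end{equation}
It suffices to take $x,y$ in one component $[p,q]$. The other components contribute a smooth function there. Let $w(s)=\sqrt{((s-p)(q-s))_+}$, whose Hilbert transform is affine on $[p,q]$. It remains to treat $(h-h(x))w$. This function vanishes at $x$, and its $\alpha$-H\"older seminorm on $[x-r,x+r]$ is $O((\delta(x)+r)^{1/2})$. The region $\abs{s-x}\le2\ell$ therefore contributes $O(\ell^\alpha(\delta(x)+\ell)^{1/2})$ to each of the two principal values. The complement contributes at most $C\ell\int_{2\ell}^\infty r^{\alpha-2}(\delta(x)+r)^{1/2}\dd r$ to their difference. This has the same order because $\alpha<\frac12$.

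For $z\in\C\setminus K$, choose a nearest point $x_0\in K$ and define
\begin{gather*}
 \eta=\min(1,\abs{z-x_0}),\qquad d(x)=\eta+\abs{x-x_0},\qquad\Lambda_r=\Lambda(x_0,r),\\
 R(x)=\frac1{z-x},\qquad g=R^2\,(b-b(x_0)),\qquad M(z)=\int\abs R^2\dd\mu .
\end{gather*}
On $K$ we have $\abs R\le3/d$ and $\abs g\lesssim d^{-1}\Lambda_d^{1-\alpha}$. By \eqref{eq:scale}, for $\beta>0$ the sum of $\Lambda_r^\beta$ over $r=\eta,2\eta,4\eta,\dots$ is $O(\Lambda_\eta^\beta)$. A dyadic decomposition thus gives
\begin{equation}\label{eq:M}
 1+M\asymp\Lambda_\eta,\qquad\int\abs{gR}\,\dd\mu\lesssim\Lambda_\eta^{2-\alpha}.
\end{equation}

\paragraph{Step 2: the drift estimate.} For a coupling $\pi$ of $\mu$ with itself, put
\[
 \mathcal B(\varphi,\psi)=\int\varphi(x)\,\Delta\psi\,\dd\pi,\qquad e(z)=\mathcal B(R,\bar R).
\]
Equality of the marginals gives $2\re e=\int\abs{\Delta R}^2\dd\pi$.

\begin{lemma}\label{lem:drift}
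If $\abs e\le Q(1+M)^{2+\kappa}$ throughout $\C\setminus K$, then at every $z\in\C\setminus K$
\[
 \abs{\mathcal B(g,\bar R)}+\abs{\mathcal B(R,\bar g)}\lesssim Q\,\Lambda_\eta^{3-\kappa}.
\]
\end{lemma}

\begin{proof}
The hypothesis at the point $x_1+ir$, with $x_1\in K$, implies
\begin{equation}\label{eq:count}
 \int\frac{(x-y)^2\,\dd\pi}{(r+\abs{x-x_1})^2(r+\abs{y-x_1})^2}\lesssim Q\,\Lambda(x_1,r)^{2+\kappa}.
\end{equation}
This is all we use, and it is symmetric in $x,y$. The term $\mathcal B(R,\bar g)$ is the complex conjugate of $\mathcal B(g,\bar R)$ for the transposed coupling. So it suffices to bound the latter.

Let $U$ be a primitive of $g\bar R'$ on each component of $K$, vanishing at one endpoint. On the component containing $x_0$, choose the endpoint farther from $x_0$. Set $a_r=r^{-2}\Lambda_r^{1-\alpha}$. Since $\abs{U'}\lesssim a_d/d$,
\begin{equation}\label{eq:U}
 \abs{U(x)}\lesssim a_{d(x)}+a_\eta\mathbf 1\{d(x)\le\eta+\delta(x_0)\}.
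\end{equation}
The marginals are equal, so
\[
 \mathcal B(g,\bar R)=\int J\,\dd\pi,\qquad J(x,y)=g(x)\,\Delta\bar R-\Delta U .
\]
For a pair $(x,y)$ let $\ell=\abs{x-y}$ and $r=\min(d(x),d(y))$. Call it \emph{short} if $\ell\le c_0r$, and \emph{long} otherwise. Choose $c_0\le\frac12$ so small that every short pair lies in a single component. We group pairs by the dyadic sizes of $r\ge\eta$ and $\ell$.

\emph{Short pairs.} Here $J=\int_y^x(g(x)-g(s))\bar R'(s)\,\dd s$. By \eqref{eq:scale} and \eqref{eq:breg}, $\abs J\lesssim r^{-4}\ell^2\Lambda(x,\ell)^{1-\alpha}$. For fixed dyadic sizes, cover the possible $x$ by $O(r/\ell)$ intervals of radius $\ell$, with centers $x_i\in K$ within $O(r)$ of $x_0$. By \eqref{eq:count} at radius $\ell$, the pairs starting in the $i$th interval have mass $O(Q\ell^2\Lambda(x_i,\ell)^{2+\kappa})$. Also $\Lambda(x_i,\ell)\lesssim(r/\ell)\Lambda_r$. Since $(1-\alpha)+(2+\kappa)=3-\kappa$, these pairs contribute at most a constant times
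\[
 Q\,\frac r\ell\,\frac{\ell^4}{r^4}\Big(\frac r\ell\Lambda_r\Big)^{3-\kappa}=Q\Big(\frac\ell r\Big)^{\kappa}\Lambda_r^{3-\kappa}.
\]
The sum over dyadic $\ell\lesssim r$ and $r\ge\eta$ is $O(Q\Lambda_\eta^{3-\kappa})$.

\emph{Long pairs.} By \eqref{eq:count} with $x_1=x_0$, the long pairs with a given dyadic size of $r$ have total mass $O(Qr^2\Lambda_r^{2+\kappa})$. By \eqref{eq:U}, $\abs J\lesssim a_r+a_\eta\mathbf 1\{r\le\eta+\delta(x_0)\}$. The first term contributes $O(Q\Lambda_r^{3-\kappa})$. When the second is present, $r^2\Lambda_r^2=\delta(x_0)+r\lesssim\eta^2\Lambda_\eta^2$, so it contributes $O(Q\Lambda_\eta^{3-\alpha}\Lambda_r^\kappa)$. Both bounds sum over $r$ to $O(Q\Lambda_\eta^{3-\kappa})$.
\end{proof}

\paragraph{Step 3: the maximum principle.} Let $\pi_t$ be the overlap measure of two solutions with the same noise and initial state. Write $e=M-k$, where $k=\int R(x)\bar R(y)\,\dd\pi_t$. Then $\abs k\le M$.

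At a given $z$, let $D$ be the real directional derivative in $z$ along the complex number $G_\mu(z)+b(x_0)$. Direct computation gives
\[
 LR=(b+G_\mu(z))R^2=g-DR,\qquad R^{[1]}(x,x')=R(x)R(x').
\]
Applying \eqref{eq:overlap} to $(X,Y)$ and to $(X,X)$, we find
\begin{align*}
 (\partial_t+D)k&=k^2+\int\big[g(x)\bar R(y)+R(x)\bar g(y)\big]\dd\pi_t,\\
 DM&=M^2+2\re\int g\bar R\,\dd\mu .
\end{align*}
Subtracting gives
\begin{equation}\label{eq:e}
 (\partial_t+D)e=(M+k)\,e+\mathcal B(g,\bar R)+\mathcal B(R,\bar g).
\end{equation}
By \eqref{eq:M} we also have $D\log(1+M)\ge M-C(1+M)^{1-\alpha}$.

The ratio $\abs e/(1+M)^{2+\kappa}$ is at most $2M/(1+M)^{2+\kappa}$. It therefore tends to zero, uniformly in $t$, as $z\to\infty$ and as $z\to K$. Suppose it has a positive spatial maximum $Q$ at $z$. Its derivative along $D$ vanishes there, and Lemma~\ref{lem:drift} applies with this $Q$. From \eqref{eq:e}, at that point,
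\begin{align*}
 \partial_t\log\abs e&=(\partial_t+D)\log\abs e-(2+\kappa)D\log(1+M)\\
 &\le2M-(2+\kappa)M+C(1+M)^{1-\alpha}\le C_1,
\end{align*}
where $C_1$ depends only on $\mu$. The ratio is initially zero. It thus cannot reach $\varepsilon\exp((C_1+1)t)$ for a first time, for any $\varepsilon>0$. Hence $e\equiv0$, the resolvents of $X_t$ and $Y_t$ agree, and $X=Y$. \qed

\section{Proof of the Osgood threshold}\label{app:osgood}

For (a), let $X,Y$ be two solutions with the same noise and initial state, and put $r_t=\norm{X_t-Y_t}_2$. Concavity gives $\omega(s)\le(1+s/r)\omega(r)$. Integrating against $\pi_t$ yields $\norm{b(X_t)-b(Y_t)}_2\le2C\omega(r_t)$. Thus $r_t\le2C\int_0^t\omega(r_s)\dd s$, and Osgood's lemma gives $r\equiv0$. Now apply Lemma~\ref{lem:yw}. The rest of this section proves (b).

\paragraph{Step 1: the target.} Normalize $\omega(1)=1$. The function $\omega(r)/r$ is nonincreasing, and it is unbounded because the Osgood integral converges. For $k\ge1$ choose $r_k$ with $\omega(r_k)/r_k=2^k$. Set $\ell_k=10^{-k}r_k$ and $q_k=\ell_{k+1}/\ell_k\le\frac1{10}$. Since $\int_{r_{k+1}}^{r_k}\dd r/\omega(r)\ge2^{-k-1}\log(r_k/r_{k+1})$,
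\begin{equation}\label{eq:sum}
 \sum_k2^{-k}\log(1/q_k)<\infty .
\end{equation}
The \emph{clusters of level $k$} are the intervals $[(2i-1)\ell_k,2i\ell_k]$ for $i=1,2,3,4$. On each, place a translated and rescaled copy of a fixed smooth bump, of mass $m_k=c_*2^k\ell_k^2$. Choose $c_*$ so that the total mass is one. This defines $\mu_*$. Its support $K$ is the union of the clusters and $\{0\}$. A cluster of level $k$ is at distance at least $\ell_k/5$ from the rest of $K$.

The level-$k$ part of the density and its Hilbert transform are both $O(2^k\ell_k)$, with Lipschitz constants $O(2^k)$. So for $\ell_{n+1}<r\le\ell_n$, the moduli of the density and of $H\mu_*$ at $r$ are at most
\[
 C\sum_k2^k\min(r,\ell_k)\lesssim2^nr\le\omega(r).
\]
For $r>\ell_1$, boundedness suffices.

\paragraph{Step 2: exchange between clusters.} Let $X,Y$ solve \eqref{eq:sde} with the same noise and constant law $\mu_*$. Their initial states may differ. For a cluster $I$ write $I^c=K\setminus I$ and $e_I=\pi_t(I\times I^c)=\pi_t(I^c\times I)$. Let $e_k$ be the sum of $e_I$ over the four clusters of level $k$. Put
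\[
 a(x,x')=\frac{f(x)f(x')}{x'-x},\qquad\mathcal R=\big(a(x,x')-a(y,y')\big)^2 .
\]
The indicator $p$ of $I$ extends to a function that is locally constant near $K$. It satisfies $Lp(x)=-\int(p(x)-p(x'))a(x,x')^2\dd\mu_*(x')$. Apply \eqref{eq:overlap} with $\varphi=\psi=p$ and symmetrize in the two pairs:
\[
 e_I'=\tfrac12\iint(p(x)-p(x'))(p(y)-p(y'))\,\mathcal R\;\dd\pi_t(x,y)\,\dd\pi_t(x',y').
\]
Let $I$ have level $k$. The integrand is negative only if one pair is in $I\times I^c$ and the other is in $I^c\times I$. There $\mathcal R\lesssim\ell_k^{-2}$. Hence
\begin{equation}\label{eq:gain}
 e_I'\ge\int_{I^c\times I^c}\int_{I\times I}\mathcal R\;\dd\pi_t(x',y')\,\dd\pi_t(x,y)-Ce_I^2/\ell_k^2 .
\end{equation}
For $x\in I^c$ define $\phi_I(x)=m_k^{-1}\int_Ia(x,x')\,\dd\mu_*(x')$. Each marginal of $\pi_t|_{I\times I}$ differs from $\mu_*|_I$ by a measure of mass $e_I$. The integral of $a(x,x')-a(y,y')$ over $I\times I$ is therefore $m_k\Delta\phi_I+O(e_I/\ell_k)$. By Cauchy--Schwarz,
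\begin{equation}\label{eq:cs}
 \int_{I\times I}\mathcal R\;\dd\pi_t(x',y')\ge\frac{m_k}2(\Delta\phi_I)^2-\frac{Ce_I^2}{m_k\ell_k^2}\qquad(x,y\in I^c).
\end{equation}

\paragraph{Step 3: no volatility cancels the gain.} Let $\mathcal C$ be the set of pairs $(x,y)\in K^2$ with $x$ in a cluster of level $k$ or $k+1$ and $y$ outside that cluster. For such a pair, there are two clusters $I,J$ of level $k$ containing neither point. We claim that
\begin{equation}\label{eq:sep}
 \abs{\Delta\phi_I}+\abs{\Delta\phi_J}\gtrsim\min(\abs{x-y},\ell_k)/\ell_k^2 .
\end{equation}
We have $f\asymp1$ on $K$, and $\abs{\phi_I(x)}\asymp\abs{\phi_J(x)}\asymp1/\ell_k$. If $\abs{x-y}\ge C_0\ell_k$ with $C_0$ large, then $\abs{\phi_I(y)}\le\frac12\abs{\phi_I(x)}$ and \eqref{eq:sep} follows. Otherwise use the identity
\[
 \phi_J(x)\Delta\phi_I-\phi_I(x)\Delta\phi_J
 =\frac{f(x)f(y)}{m_k^2}\int_I\!\int_J\frac{f(s)f(s')\,(s'-s)(x-y)\,\dd\mu_*(s')\,\dd\mu_*(s)}{(s-x)(s-y)(s'-x)(s'-y)} .
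\]
The integrand has constant sign and size $\asymp\abs{x-y}/\ell_k^3$. This again gives \eqref{eq:sep}.

Restrict the outer integral in \eqref{eq:gain} to $\mathcal C$, which has mass $e_k+e_{k+1}\le8m_k$. Insert \eqref{eq:cs}, sum over the four clusters and apply \eqref{eq:sep}. On $\mathcal C$ the distance $\abs{x-y}$ is at least $\ell_k/5$ or $\ell_{k+1}/5$, according to the level of $x$. We obtain
\[
 e_k'\ge c\,\frac{m_k}{\ell_k^2}\,(e_k+q_k^2e_{k+1})-C\frac{e_k^2}{\ell_k^2}.
\]
Hence there are $\varepsilon_0\in(0,1)$ and $c_1>0$, independent of $k$ and of the two solutions, such that
\begin{equation}\label{eq:cascade}
 e_k\le\varepsilon_0m_k\quad\Longrightarrow\quad e_k'\ge c_12^k(e_k+q_k^2e_{k+1}).
\end{equation}

\paragraph{Step 4: the cascade.} Call level $k$ \emph{saturated} when $e_k\ge\varepsilon_0m_k$. By \eqref{eq:cascade}, a saturated level stays saturated. Once level $k+1$ is saturated, $e_k+\varepsilon_0q_k^2m_{k+1}$ grows at exponential rate at least $c_12^k$ until level $k$ saturates. Since $m_{k+1}=2q_k^2m_k$, this takes time at most $t_k=C2^{-k}\log(1/q_k)$. Given $T>0$, use \eqref{eq:sum} to fix $k$ with $\sum_{j\ge k}t_j\le T$. If some level $n>k$ is saturated at time zero, then level $k$ is saturated at time $T$, and
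\begin{equation}\label{eq:apart}
 \norm{X_T-Y_T}_2^2\ge\varepsilon_0m_k\ell_k^2/25 .
\end{equation}
The right side does not depend on $n$.

Now suppose $X$ is a strong solution with constant law $\mu_*$. Let $\sigma_n$ exchange two clusters of level $n$ by translation and fix the rest of $K$. It preserves $\mu_*$. The algebra $W^*(X_0,S)$ is the free product of $W^*(X_0)$ and $W^*(S)$. It therefore has a trace-preserving automorphism $\Gamma_n$ that fixes $S$ and sends $X_0$ to $\sigma_n(X_0)$. This automorphism preserves the filtration generated by $X_0$ and $S$.

The process $Y=\Gamma_n(X)$ is then a solution with the same noise and the same law, and $e_n(0)=2m_n$. So \eqref{eq:apart} holds for all $n>k$. On the other hand, $\norm{\sigma_n(X_0)-X_0}\to0$. Approximating $X_T$ in $L^2$ by polynomials in $X_0$ and $S$ shows that $\norm{\Gamma_n(X_T)-X_T}_2\to0$, a contradiction.

The assertions about \eqref{eq:design} now follow from Lemmas~\ref{lem:spectral} and~\ref{lem:yw}. \qed

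\section{Proof of the sampling corollary}\label{app:sampler}

We use two standard facts about Gaussian matrices, both of which hold almost surely. First, the GUE norm bound and Doob's maximal inequality give
\[
 \limsup_N\sup_{\abs{t-s}\le\delta}\norm{W^N_t-W^N_s}\le C\sqrt\delta\qquad(\delta>0).
\]
Second, for rational $s<t$, the increment $W^N_t-W^N_s$ is asymptotically semicircular and free from the values of $X^N,Y^N,W^N$ at rational times up to $s$. This is asymptotic freeness from bounded deterministic matrices \citep[\S5.4]{AGZ2010}, applied conditionally on the past. Gaussian concentration makes the deviation probabilities summable, uniformly over pasts of bounded norm.

Fix an outcome for which these facts and the assumptions on the initial matrices hold. Pass to the tracial ultraproduct of the matrix algebras along any nonprincipal ultrafilter. The first fact and the boundedness of the drifts make the limiting paths $X,Y,S$ norm-continuous. By the second fact and continuity, $S$ is a free Brownian motion for the filtration that these paths generate. The mesh tends to zero and $b_N\to b$ uniformly, so $X$ and $Y$ solve \eqref{eq:sde} with drift $b$.

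Lemma~\ref{lem:spectral} bounds the distance $\dK$ between the law of $X_t$ and $\mu_t$ by $\dK(\mu',\mu_0)$. The function $\dK(\cdot,\mu_t)$ is weakly continuous, because $\mu_t$ has a bounded density. This gives (i) along the ultrafilter. In (ii) we have $X_0=Y_0$, of law $\mu_0$, so pathwise uniqueness gives $X_t=Y_t$. The ultrafilter was arbitrary, and both statements follow. \qed

\end{document}
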